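# Exact Rate Exponents for Estimating the Vector-Based MSE and Other Losses of Gaussian Covariance Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularized minimum-variance portfolio can be tuned by minimizing the mean-squared error (MSE) of an estimate of the latent noise vector. This criterion contains the square root of the unknown covariance matrix $\Sigma$. We determine how accurately it, and losses like it, can be estimated from $n$ observations in dimension $p$. We assume Gaussian data, $p/n\to c\in(0,\infty)$, and population eigenvalues in a known interval $[a,b]$ with $a>0$. Errors are uniform over a small neighborhood of a spectral law $H$ that dominates a positive multiple of the uniform law on $[a,b]$.

To $(c,H)$ we attach a harmonic measure $\omega$ in the complex plane. Let $g$ be Lipschitz and $0<\alpha\le1$. We prove that $n^{-1}\operatorname{tr}[g(\Sigma)F]$ can be estimated with every rate exponent below $\alpha$, for every Lipschitz rule $F$ trained on all but $\lceil\log^3n\rceil$ observations, if and only if $g$ extends holomorphically to $\{\omega<\alpha\}$. The rule need not be spectral, and the estimator does not know $H$. For the noise-vector MSE no observations need be withheld. Every exponent below one is attained when $c\le1$, and the exact minimax exponent is $\omega(0)\in(0,1)$ when $c>1$.

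## 1. Introduction

The weights of the global minimum-variance portfolio (GMVP) depend on the inverse of the covariance matrix (CM) of the returns. When $p$ is comparable to $n$, the sample covariance matrix (SCM) has to be regularized. The usual procedure is to choose a loss, estimate it from the data, and minimize the estimate [2], [3]. Random matrix theory (RMT) supplies such estimates for one rule and one loss at a time.

Mahadi et al. [1] proposed a different loss, the MSE of recovering $x$ from a return $y=\mu+\Sigma^{1/2}x$. Since $x$ is never observed, this loss cannot be read off a validation sample. It also involves $\sqrt t$, whose branch point lies inside the integration contours of RMT as soon as $p>n$. This raises a general question: which losses can be estimated, for which rules, and how accurately?

Estimators of the population spectrum [4], [5] give consistency for spectral functionals, without rates. Kong and Valiant [6] obtain rates from unbiased estimates of spectral moments. Koltchinskii [7] finds optimal rates for smooth trace functionals when the effective rank is at most $n^\beta$ with $\beta<1$. In the proportional regime, the strongest general result we know is due to Deitmar [8], in the line of Mestre's contour estimators [9]. It allows non-Gaussian data and requires $g$ to be holomorphic on a sufficiently large set. The error is $n^{\varepsilon-1}$ for $p^{-1}\operatorname{tr}g(\Sigma)$, and $n^{\varepsilon-1/2}$ when $g(\Sigma)$ is paired with a spectral function of the SCM. Section 1.4 of [8] identifies the region that the Marchenko–Pastur equation does not reach directly. Known lower bounds include a Cramér–Rao bound for spectra with finitely many atoms [10], and the impossibility of estimating the unnormalized log-determinant consistently when $p>n$ [11].

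In this paper, we find the exact rate exponent when $g$ is singular inside that region. The setting is Gaussian, with a well-conditioned CM whose spectral law is near one that has a density bounded below.

- Theorem 1 estimates the realized loss of any Lipschitz rule trained on all but $\lceil\log^3n\rceil$ observations. The guaranteed exponent does not depend on the rule.
- Theorem 2 shows that, when this exponent is below one, no estimator improves on it, even for a constant rule.
- Theorem 3 applies both arguments to the criterion of [1] and exhibits a transition at $p=n$.

Several ideas are borrowed. Approximating a functional by a polynomial and estimating the polynomial without bias is the method of [12]. Computing variances in a reproducing-kernel space goes back to Parzen [13], and the space we need is described in [14]. Bellec and Zhang [15] control Stein's risk estimate for a Gaussian mean through one derivative of the rule, and our variance bound is a covariance analogue. Exponents given by harmonic measure are familiar in analytic continuation from noisy data [16]. The main new step is Lemma 4, which shows that the gradient of the mean of *any* statistic of the sample eigenvalues is nearly a holomorphic function of the population eigenvalue.

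## 2. Global Minimum Variance Portfolio and the Vector-Based MSE

We observe $y_i=\mu+\Sigma^{1/2}x_i$ for $1\le i\le n$, where the $x_i$ are independent $\mathcal N(0,I_p)$ vectors. Put $N=n-1$, and let $\bar y_k$ be the mean of the first $k$ returns. The contrasts
$$r_k=\sqrt{k/(k+1)}\,(y_{k+1}-\bar y_k),\qquad 1\le k\le N,$$
are independent $\mathcal N(0,\Sigma)$ vectors, and $S_k=k^{-1}\sum_{i\le k}r_ir_i^T$ is the SCM of the first $k+1$ returns.

The regularized GMVP has weights proportional to $(S_N+\gamma I)^{-1}\mathbf 1$. In [1], the noise vector of a new return $y$ is estimated by
$$\hat x=F_\gamma(S_N)(y-\bar y_n),\qquad F_\gamma(S)=S^{1/2}(S+\gamma I)^{-1},$$
and $\gamma>0$ is chosen to minimize
$$\mathrm{MSE}(\gamma)=\frac1n\mathbb E\|x-\hat x\|^2=\frac pn+\frac{n+1}{n}A(\gamma)-2B(\gamma).\tag{1}$$
Here $A(\gamma)=n^{-1}\mathbb E\operatorname{tr}[\Sigma F_\gamma(S_N)^2]$ and $B(\gamma)=n^{-1}\mathbb E\operatorname{tr}[\Sigma^{1/2}F_\gamma(S_N)]$.

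*Remark.* Theorem 1 of [1] evaluates $B$ by treating $S_N^{1/2}$ as an SCM with population matrix $\Sigma^{1/2}$. This step is not valid. Take $\Sigma=I$, and let $\nu_c$ be the Marchenko–Pastur law. That formula gives $c\int x(x^2+\gamma)^{-1}d\nu_c$, whereas $B(\gamma)\to c\int\sqrt x\,(x+\gamma)^{-1}d\nu_c$. These differ for large $\gamma$, because $\int\sqrt x\,d\nu_c<1=\int x\,d\nu_c$. We use only (1) from [1].

We treat a wider class of problems. A *Lipschitz rule* is a map $F$, which may depend on $n$, from positive semidefinite matrices to symmetric matrices such that, for a fixed $C_0$,
$$\|F(0)\|_F\le C_0\sqrt p,\qquad\|F(S)-F(S')\|_F\le C_0\big(\|S-S'\|_F+\|S^{1/2}-S'^{1/2}\|_F\big).\tag{2}$$
Examples are $F_\gamma$, $F_\gamma^2$, Lipschitz eigenvalue shrinkage, soft thresholding, banding, and projection onto a closed convex set containing $I$. Put $L=\lceil\log^3n\rceil$. Our target is the realized quantity
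$$\theta_n(g,F)=\frac1n\operatorname{tr}\big[g(\Sigma)F(S_{N-L})\big].\tag{3}$$
The unknown part of a loss $n^{-1}\|F(S_{N-L})-g(\Sigma)\|_F^2$ is a linear combination of two such terms. The choices $g(t)=t,\sqrt t,\log t$ give the Frobenius, square-root and log-Euclidean losses.

## 3. The Proposed Loss Estimator

*Assumption 1.* The data are Gaussian, $p/n\to c\in(0,\infty)$, and the spectrum of $\Sigma$ lies in a known interval $\mathcal I=[a,b]$ with $0<a<b$.

A probability law $H$ on $\mathcal I$ is *admissible* if it dominates a positive multiple of the uniform law on $\mathcal I$. Atoms are allowed. Let $H_\Sigma$ be the spectral law of $\Sigma$ and $W_1$ the Wasserstein distance, and put
$$\mathcal C_n(H,\delta)=\{\Sigma:\ aI\preceq\Sigma\preceq bI,\ W_1(H_\Sigma,H)\le\delta\}.$$
A sequence of estimators *attains the exponent $\alpha$ at $H$* if, for some $\delta>0$, its root-mean-square error is $O(n^{-\alpha})$ uniformly over $\mu$ and $\Sigma\in\mathcal C_n(H,\delta)$.

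For admissible $H$, define
$$\varphi(u)=c\int\frac{t^2}{|u-t|^2}\,dH(t),\qquad D=\{u\in\mathbb C:\varphi(u)>1\}.\tag{4}$$
This is the region mentioned in the Introduction; see [8, Remark 1.6]. It is a Jordan domain containing $\mathcal I$ (Appendix A). Let $\omega_H$ be the continuous function that equals $0$ on $\mathcal I$, equals $1$ outside $D$, and is harmonic in between. Thus $\omega_H(u)$ is the probability that planar Brownian motion started at $u$ leaves $D$ before hitting $\mathcal I$. For a real Lipschitz function $g$ on $\mathcal I$, set
$$\alpha_H(g)=\sup\{s\in(0,1]:\ g\text{ extends holomorphically to }\{\omega_H<s\}\},$$
with $\sup\emptyset=0$.

**Theorem 1.** *Under Assumption 1, let $g$ be Lipschitz and let $F$ be a Lipschitz rule. There is an estimator of $\theta_n(g,F)$, constructed from $a,b,c,g,F$ and the data, that attains every exponent $\alpha\in(0,\alpha_H(g))$ at every admissible $H$. The bounds depend on $F$ only through $C_0$.*

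*Proof:* see Appendix C.

For polynomial $g$ we have $\alpha_H(g)=1$. Hence the Frobenius loss of every such rule can be estimated with error $n^{\varepsilon-1}$ at every aspect ratio.

### 3.1 Summary of the proposed method

1. Use a rough estimate of $H_\Sigma$ to select a polynomial $q(t)=\sum_kq_kt^k$ that is close to $g$ on $\mathcal I$ and not too large on $D$. Appendix C specifies the choice.
2. Compute $F'=F(S_{N-L})$.
3. From the withheld contrasts, form the unbiased estimate of $q(\Sigma)$,
$$\hat q=\sum_kq_k\prod_{j=1}^kr_{N-L+j}\,r_{N-L+j}^T.$$
4. Report
$$\hat\theta=n^{-1}\,\mathbb E\big[\operatorname{tr}(\hat qF')\mid S_N\big].\tag{5}$$

The conditional expectation in (5) involves no unknown parameter. It is the average obtained by multiplying $[r_1\cdots r_N]$ on the right by a Haar orthogonal matrix.

## 4. Performance Evaluation

The exponent in Theorem 1 comes from a particular construction. The next result shows that it belongs to the problem.

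**Theorem 2.** *Under Assumption 1, let $H$ be admissible, $g$ Lipschitz, and $0<\alpha\le1$. If any estimator of $n^{-1}\operatorname{tr}g(\Sigma)$ attains the exponent $\alpha$ at $H$, then $\alpha\le\alpha_H(g)$. This holds even when $\mu$ is known.*

Since $F=I$ is a Lipschitz rule, Theorems 1 and 2 give the equivalence stated in the abstract. In particular, a polynomial rate is possible exactly when $g$ is analytic on $\mathcal I$.

Now $\varphi(0)=c$, so $\omega_H(0)=1$ if $c\le1$ and $0<\omega_H(0)<1$ if $c>1$. The functions $\sqrt t$, $\log t$ and $1/t$ all have $\alpha_H(g)=\omega_H(0)$. For $c>1$ this is therefore the exact exponent for $n^{-1}\operatorname{tr}\Sigma^{1/2}$, $n^{-1}\log\det\Sigma$ and $n^{-1}\operatorname{tr}\Sigma^{-1}$.

The loss of a particular rule could be easier to estimate than that of the constant rule. For the criterion of [1], it is not.

**Theorem 3.** *Under Assumption 1, let $H$ be admissible.*

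*(i) For each $\gamma>0$, an estimator of $\mathrm{MSE}(\gamma)$ that does not depend on $H$ attains every exponent $\alpha<\omega_H(0)$ at $H$. For a fixed interval $[\gamma_1,\gamma_2]\subset(0,\infty)$, a line search gives $\hat\gamma$ such that, for these $\alpha$ and with the same uniformity,*
$$\mathbb E\Big[\mathrm{MSE}(\hat\gamma)-\min_{\gamma\in[\gamma_1,\gamma_2]}\mathrm{MSE}(\gamma)\Big]=O(n^{-\alpha}).$$

*(ii) If $c>1$, then for every $\gamma>0$ and $\delta>0$,*
$$\inf_{\hat\theta}\ \sup_{\Sigma\in\mathcal C_n(H,\delta)}\Big(\mathbb E\big(\hat\theta-\mathrm{MSE}(\gamma)\big)^2\Big)^{1/2}\ge n^{-\omega_H(0)-o(1)},$$
*where the infimum is over all estimators, and $\mu$ may be known.*

*Proofs:* see Appendices D and E.

The exponent has a simple form for large $c$. On $\partial D$ we have $a\sqrt c-b\le|u|\le b\sqrt c+b$. Comparing $\omega_H$ with the Green function of $\mathbb C\setminus\mathcal I$ by the maximum principle gives
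$$\omega_H(0)=\frac{2}{\log c+O(1)}\,\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\qquad(c\to\infty,\ a,b\text{ fixed}).$$

## 5. Conclusion

Under Assumption 1 and near admissible spectra, the exponent that can be guaranteed for all Lipschitz rules in (3) is determined by how far $g$ continues into $D$, as measured by $\omega_H$. The vector-based MSE can be estimated at a polynomial rate at every aspect ratio. When $c>1$, that rate is strictly slower than $1/n$.

We have not determined factors of order $n^{o(1)}$, and we do not give a fast algorithm for the average in (5). The line-search guarantee concerns the criterion (1), not the portfolio variance.

## Appendix A. Mathematical Tools

Constants $C$ do not depend on $n$, and $n$ is always large. For matrices, $\|\cdot\|$ is the operator norm.

### A.1 The domain and its Legendre expansion

The function $\varphi$ is lower semicontinuous, infinite on $\mathcal I$, and tends to zero at infinity. It decreases strictly in $|\operatorname{Im}u|$ and is strictly monotone on each component of $\mathbb R\setminus\mathcal I$. Off $\mathcal I$ it is real analytic with nonzero gradient. Hence $D$ is symmetric about $\mathbb R$, contains $\mathcal I$, and is bounded by an analytic Jordan curve.

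Let $\Phi$ map $D\setminus\mathcal I$ conformally onto an annulus $\{1<|w|<\rho\}$, with $\mathcal I$ corresponding to the inner circle. Then $\omega_H=\log|\Phi|/\log\rho$ on $D\setminus\mathcal I$. After a rotation, $\Phi(\bar u)=\overline{\Phi(u)}$.

Let $\mathcal E_R$ be the open ellipse with foci $\pm1$ and sum of semiaxes $R$. By Schwarz reflection, $\zeta=(\Phi+\Phi^{-1})/2$ extends to a conformal map of $D$ onto $\mathcal E_\rho$, with $\zeta(\mathcal I)=[-1,1]$. Choose the sign so that $\zeta'>0$ on $D\cap\mathbb R$. Both boundaries are analytic, so $\zeta$ extends conformally to a neighborhood of $\overline D$. Put $D_s=\zeta^{-1}(\mathcal E_{\rho^s})$, which is defined for $s$ up to slightly beyond $1$. For $s\le1$ it equals $\{\omega_H<s\}$.

Let $P_m$ be the Legendre polynomials, and put
$$\lambda_m(f)=\int_a^bf(t)P_m(\zeta(t))\zeta'(t)\,dt.$$
We use the following classical facts [17], [18].

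**(L1)** If $f$ is holomorphic on $D_s$, then $|\lambda_m(f)|\le C_s\rho^{-sm}\sup_{D_s}|f|$.

**(L2)** We have $|P_m\circ\zeta|\le1$ on $\mathcal I$ and $|P_m\circ\zeta|\le\rho^{sm}$ on $D_s$. Also $f=\sum_m(m+\frac12)\lambda_m(f)P_m\circ\zeta$ in $L^2(\mathcal I)$. Hence a continuous $f$ with $\limsup|\lambda_m(f)|^{1/m}\le\rho^{-s}$ extends holomorphically to $D_s$.

**(L3)** The function $Q_m(w)=\int_{-1}^1P_m(x)(w-x)^{-1}dx$ has constant sign on $(-\infty,-1)$, and $|Q_m\circ\zeta|^{1/m}\to\rho^{-\omega_H}$ locally uniformly on $D\setminus\mathcal I$.

**(L4)** (Bernstein–Walsh.) For $s<s'$ there are $C,\eta>0$ such that every $f$ holomorphic on $D_{s'}$ is within $Ce^{-\eta K}\sup_{D_{s'}}|f|$ of a polynomial of degree at most $K$ on $\overline{D_s}$.

### A.2 A variance formula

Consider polynomials in a symmetric $p\times p$ matrix $Z$. In the Fischer inner product $\langle\cdot,\cdot\rangle_\circ$, distinct monomials are orthogonal, and $\prod_{i\le j}Z_{ij}^{e_{ij}}$ has squared norm $2^{-\sum_{i<j}e_{ij}}\prod e_{ij}!$. The adjoint of multiplication by $Z_{ij}$ is $\partial_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial Z_{ij}$.

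By [14], the polynomials are an orthogonal sum of spaces $\mathcal P_\kappa$, indexed by partitions $\kappa$ with at most $p$ parts. Each $\mathcal P_\kappa$ is homogeneous of degree $|\kappa|$ and invariant under the substitutions $Z\mapsto GZG^T$. Their reproducing kernels $K_\kappa$ satisfy
$$\det(I-ZW)^{-k/2}=\sum_\kappa[k]_\kappa K_\kappa(Z,W),\qquad[k]_\kappa=\prod_{(i,j)\in\kappa}\frac{k-i+2j-1}{2},\tag{6}$$
for real symmetric $Z,W$ of norm less than one. Here $i$ indexes rows and $j$ columns. For a positive integer $k$, the number $[k]_\kappa$ is positive if $\kappa$ has at most $k$ parts and is zero otherwise.

For a power series $f$, write $f_\kappa$ for its component in $\mathcal P_\kappa$ and $f_m$ for its part of degree $m$. Set
$$\|f\|_{(k)}^2=\sum_{[k]_\kappa>0}\|f_\kappa\|_\circ^2/[k]_\kappa.$$
For vectors and matrices, sum the squared norms of the entries.

Fix $\Sigma$ and put $\Sigma_Z=\Sigma^{1/2}(I+Z)\Sigma^{1/2}$. Write $kS_k=\Sigma^{1/2}XX^T\Sigma^{1/2}$, where $X$ is a standard Gaussian $p\times k$ matrix.

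**Lemma 1.** *Let $T$ be a function of $S_k$ with $\mathbb E_\Sigma T^2<\infty$, and put $\tilde T(Z)=\mathbb E_{\Sigma_Z}T$ for small $Z$. Then $\tilde T_\kappa=0$ whenever $[k]_\kappa=0$, and*
$$\mathbb E_\Sigma T^2=\|\tilde T\|_{(k)}^2,\qquad\mathbb E_\Sigma\|\nabla_XT\|_F^2=\sum_m2m\|\tilde T_m\|_{(k)}^2.$$
*The second identity assumes that $T$ has a square-integrable weak gradient.*

*Proof.* Let $\ell_Z$ be the likelihood ratio of $\Sigma_Z$ to $\Sigma$, so that $\tilde T(Z)=\mathbb E_\Sigma T\ell_Z$. A Gaussian integral gives $\mathbb E_\Sigma\ell_Z\ell_W=\det(I-ZW)^{-k/2}$. By uniqueness of Laplace transforms, the $\ell_Z$ with small $Z$ span a dense subspace of the square-integrable functions of $S_k$. Thus $T\mapsto\tilde T$ is an isometry onto the Hilbert space with kernel (6). This proves the first two assertions.

If the columns of $X$ have covariance $I+Z$ and $X'$ is an independent standard Gaussian matrix, then the columns of $\vartheta X+\sqrt{1-\vartheta^2}X'$ have covariance $I+\vartheta^2Z$. The Ornstein–Uhlenbeck operator therefore multiplies $\tilde T_m$ by $\vartheta^{2m}$. So $\tilde T_m$ corresponds to the Hermite component of order $2m$, and the gradient identity follows. ∎

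**Lemma 2.** *Let $U$ be a $p\times p$ matrix of homogeneous polynomials of degree $m<N/2$, and let $\Lambda$ be a complex diagonal matrix. Then*
$$\|\Lambda ZU\|_{(N)}^2\le\frac{\|\Lambda\|_F^2+(2m+1)\|\Lambda\|^2}{N-2m}\|U\|_{(N)}^2,\qquad\|\operatorname{tr}ZU\|_{(N)}^2\le\frac{2(m+1)}{N-2m}\|U\|_{(N)}^2.$$

*Proof.* On vector-valued polynomials, define
$$\mathsf Mu=Zu,\qquad(\mathsf Du)_i=\sum_j\partial_{ij}u_j,\qquad(\mathsf Ju)_i=\sum_{j,l}Z_{lj}\partial_{ji}u_l.$$
The Fischer adjoint of $\mathsf M$ is $\mathsf D$, and $\mathsf J=\mathsf{DM}-(p+1)/2$ is self-adjoint. For $u$ of degree $m$, Euler's identity gives $\sum_{i,j,l}\|\partial_{ij}u_l\|_\circ^2=m\|u\|_\circ^2$. By Cauchy–Schwarz,
$$\langle u,\mathsf Ju\rangle_\circ=\sum_{i,j,l}\langle\partial_{lj}u_i,\partial_{ji}u_l\rangle_\circ\ge-m\|u\|_\circ^2.$$
Commuting a derivative past a multiplication also gives
$$\|(Zu)_i\|_\circ^2=\tfrac12\|u\|_\circ^2+\tfrac12\|u_i\|_\circ^2+\sum_{j,l}\langle\partial_{il}u_j,\partial_{ij}u_l\rangle_\circ.$$
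The last sum is at most $\sum_{j,l}\|\partial_{il}u_j\|_\circ^2$. Multiplying by $|\Lambda_{ii}|^2$ and summing bounds the norm of $\Lambda\mathsf M$. We obtain
$$\mathsf J\succeq-m\ \text{ in degree }m,\qquad\Lambda\mathsf{MD}\Lambda^*\preceq\tfrac12\|\Lambda\|_F^2+(m+\tfrac12)\|\Lambda\|^2\ \text{ in degree }m+1.\tag{7}$$

The entries of $\mathsf J$ and $\mathsf{MD}$ are infinitesimal generators of the substitutions $Z\mapsto GZG^T$, so they preserve each $\mathcal P_\kappa$. On that space the two inner products are proportional. Hence (7) also holds for $\langle\cdot,\cdot\rangle_{(N)}$.

Let $\mathsf M^*$ be the adjoint for $\langle\cdot,\cdot\rangle_{(N)}$. We claim that
$$\mathsf D=(N/2+\mathsf J)\mathsf M^*\quad\text{in degree }m+1.\tag{8}$$
Put $\mathcal K(Z)=\det(I-ZW)^{-N/2}$, with $W$ real. The vectors $\mathcal K_{m+1}x$, with $W$ varying and $x\in\mathbb C^p$, span that degree. The reproducing property gives $\mathsf M^*(\mathcal K_{m+1}x)=\mathcal K_mWx$. The matrix $(\partial_{ij}\mathcal K)$ equals $\frac N2\mathcal K\,W(I-ZW)^{-1}$, so $\mathsf D(\mathcal Kx)=(N/2+\mathsf J)(\mathcal KWx)$. Taking the parts of degree $m$ proves (8).

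By (7) and (8), every $w$ of degree $m+1$ satisfies
$$(N/2-m)\|\mathsf M^*w\|_{(N)}^2\le\langle w,\mathsf{MD}w\rangle_{(N)}.$$
Taking $w=\Lambda^*v$ and using (7) bounds the adjoint of $\Lambda\mathsf M$. This proves the first inequality, column by column. Next take $w=he_i$, with $h$ scalar, and sum over $i$. The right sides add to $(m+1)\|h\|_{(N)}^2$ by Euler's identity. This bounds the adjoint of $U\mapsto\operatorname{tr}ZU$ and proves the second inequality. ∎

## Appendix B. Deriving the MSE Formula

The lower bound in Theorem 3 needs $B(\gamma)$ to within $O(1/n)$. We start from
$$F_\gamma(S)=\frac1\pi\int_0^\infty S(S+z)^{-1}(S+\gamma)^{-1}\frac{dz}{\sqrt z}.\tag{9}$$
Let $\Sigma=\operatorname{diag}(t_1,\dots,t_p)$ and $G(z)=(N^{-1}X^T\Sigma X+z)^{-1}$, with $X$ of size $p\times N$. Define the statistic
$$\hat v(z)=N^{-1}\big(\operatorname{tr}G(z),\ \operatorname{tr}G(\gamma),\ (1+z)\operatorname{tr}G(z)G(\gamma)\big),$$
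and put $v(z)=\mathbb E\hat v(z)$.

**Lemma 3.** *Let $c>1$. Uniformly in $z>0$ and $aI\preceq\Sigma\preceq bI$, we have $0\le v_i\le C$, $v_3\ge1/C$ and $\mathbb E|\hat v-v|^2\le Cn^{-2}$. Moreover,*
$$B(\gamma)=\frac1n\sum_j\sqrt{t_j}\,\psi_\Sigma(t_j)+O(n^{-1}),$$
*where*
$$\psi_\Sigma(t)=\frac1\pi\int_0^\infty\frac{t\,v_3(z)}{(1+tv_1(z))(1+tv_2(z))}\,\frac{dz}{\sqrt z\,(1+z)}.$$

*Proof.* Let $X_j\in\mathbb R^N$ be row $j$ of $X$, and let $G_j$ be the resolvent with this row removed. For $k\ge N\ge2$, a standard Gaussian $k\times N$ matrix satisfies [19, Proposition A.3]
$$\mathbb P(s_{\min}^{-1}\ge x)\le\Big(\frac{e\sqrt k}{(k-N+1)x}\Big)^{k-N+1}.$$
Take $k=p-1$. Since $c>1$, every fixed moment of $(1+z)\|G_j(z)\|$, and hence of $(1+z)\|G(z)\|$, is uniformly bounded. This gives $v_i\le C$. The lower bound on $v_3$ holds because $\|X\|^2\le CN$ with probability at least one half.

The gradient of $N^{-1}\operatorname{tr}f(N^{-1}X^T\Sigma X)$ is $2N^{-2}\Sigma Xf'(N^{-1}X^T\Sigma X)$. The Gaussian Poincaré inequality therefore gives the variance bound.

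Define $\xi\in[0,\infty)^3$ like $\hat v$, using $G_j$ in place of $G$ and quadratic forms in $X_j$ in place of traces. By the Sherman–Morrison formula,
$$(1+z)\big[S_N(S_N+z)^{-1}(S_N+\gamma)^{-1}\big]_{jj}=\frac{t_j\xi_3}{(1+t_j\xi_1)(1+t_j\xi_2)}.\tag{10}$$
Removing a row changes the three matrices in $\hat v$ by rank at most two, and $X_j$ is independent of $G_j$. Hence $\mathbb E\xi=v+O(1/n)$ and $\mathbb E|\xi-v|^4=O(n^{-2})$. The second derivatives of the right side of (10) are at most $C(1+\xi_3)$. By Taylor's formula, its expectation is its value at $v$, up to $O(1/n)$. Now integrate using (9). ∎

## Appendix C. Proof of Theorem 1

In Steps 1–3, fix an admissible $H$ and $0<\alpha<\alpha_H(g)$. Step 4 removes the dependence on them.

**Step 1: the polynomial.** Choose $s\in(\alpha,\alpha_H(g))$. Choose $1<s''<s'$, with $s'$ so close to one that $D_{s'}$ is defined and $s/s'>\alpha$. Truncate the expansion of $g$ in (L2) at $m=\lfloor\log n/(s'\log\rho)\rfloor$. By (L1) and (L2), the truncated sum is within $Cn^{-s/s'}\log n$ of $g$ on $\mathcal I$, and is at most $Cn^{1-s/s'}\log n$ on $D_{s'}$.

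Put $\Gamma=\partial D_{s''}$. By (L4) and symmetry, there is a real polynomial $q$ of degree $K\le C\log n$ with
$$\sup_{\mathcal I}|q-g|\le Cn^{-\alpha},\qquad\sup_\Gamma|q|\le Cn^{1-\alpha}.\tag{11}$$
Since $q$ is bounded on $\mathcal I$, its coefficients are at most $n^C$.

**Step 2: splitting the error.** Put $N'=N-L$. The Araki–Yamagami inequality [20] states that
$$\|(YY^T)^{1/2}-(Y'Y'^T)^{1/2}\|_F\le\sqrt2\,\|Y-Y'\|_F.$$
With (2), it shows that $X\mapsto F'$ has local Lipschitz constant at most $CN^{-1/2}(1+\|X\|/\sqrt N)$. Summing over the $pN'$ coordinates of $X$, and using the Poincaré inequality, we get
$$\mathbb E\|F'\|_F^2+\mathbb E\|\nabla_XF'\|_F^2\le Cn,\qquad\operatorname{Var}\operatorname{tr}(GF')\le C\|G\|^2\tag{12}$$
for every deterministic matrix $G$.

Let $V=\operatorname{tr}[(\hat q-q(\Sigma))F']$ and $V_0=\operatorname{tr}[q(\Sigma)F']$. Then
$$n(\hat\theta-\theta_n)=\mathbb E[V\mid S_N]+\big(\mathbb E[V_0\mid S_N]-V_0\big)+\operatorname{tr}[(q-g)(\Sigma)F'].$$
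By (11) and (12), the last two terms have $L^2$ norms $O(1)$ and $O(n^{1-\alpha})$. By sufficiency and Lemma 1, the first has $L^2$ norm $\|\tilde V\|_{(N)}$, where
$$\tilde V(Z)=\operatorname{tr}\big[(q(\Sigma_Z)-q(\Sigma))\tilde F(Z)\big],\qquad\tilde F(Z)=\mathbb E_{\Sigma_Z}F'.$$

**Step 3: bounding $\tilde V$.** Work in an eigenbasis of $\Sigma$. Put $\Lambda_u=\Sigma(u-\Sigma)^{-1}$ and $R_u=\Sigma^{1/2}(u-\Sigma)^{-1}$. Both are bounded for $u\in\Gamma$. Since $\varphi<1$ on $\Gamma$, there are $\delta,\eta>0$ such that $\|\Lambda_u\|_F^2\le(1-3\eta)N$ for all $u\in\Gamma$ and $\Sigma\in\mathcal C_n(H,\delta)$. By Lemma 2, there is $\varepsilon\in(0,1/4)$ such that multiplication by $\Lambda_uZ$ has norm at most $1-\eta$ in all degrees up to $\varepsilon N$.

Cauchy's formula and the resolvent expansion give
$$\tilde V_m=\frac1{2\pi i}\oint_\Gamma q(u)\sum_{j+k=m-1}\operatorname{tr}\big[Z(\Lambda_uZ)^kR_u\tilde F_jR_u\big]\,du.$$
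For $m\le\varepsilon N$, Lemma 2 and the inequality $m\le(j+1)(k+1)$ yield
$$\|\tilde V_m\|_{(N)}\le\frac{C\sup_\Gamma|q|}{\sqrt N}\sum_{j+k=m-1}\sqrt{k+1}\,(1-\eta)^k\,\sqrt{j+1}\,\|\tilde F_j\|_{(N)}.$$
We have $\|\tilde F_j\|_{(N)}\le\|\tilde F_j\|_{(N')}$. Young's convolution inequality, Lemma 1 and (12) then give
$$\sum_{m\le\varepsilon N}\|\tilde V_m\|_{(N)}^2\le C\sup_\Gamma|q|^2\le Cn^{2-2\alpha}.$$

The unused contrasts control the higher degrees. The variable $V$ depends only on the first $N''=N'+K\le N-L/2$ contrasts. Since $\mathbb E\|r_i\|^4\le Cp^2$, Lemma 1 applied to $\mathbb E[V\mid S_{N''}]$ gives
$$\|\tilde V\|_{(N'')}^2\le\mathbb EV^2\le e^{C\log^2n}.$$
A partition with $|\kappa|>\varepsilon N$ has at least $\lfloor\varepsilon N\rfloor$ boxes in columns $j\le\varepsilon N$. If $\tilde V_\kappa\ne0$, it also has at most $N''$ rows. Therefore
$$\frac{[N'']_\kappa}{[N]_\kappa}=\prod_{(i,j)\in\kappa}\Big(1-\frac{N-N''}{N-i+2j-1}\Big)\le\Big(1-\frac L{4N}\Big)^{\lfloor\varepsilon N\rfloor}\le e^{-\varepsilon L/5}.$$
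These partitions contribute at most $e^{C\log^2n-\varepsilon L/5}=o(1)$ to $\|\tilde V\|_{(N)}^2$. Thus (5) attains $\alpha$ at $H$.

**Step 4: adaptation.** Steps 1–3 attach a radius and an estimator to each pair $(H,\alpha)$ with rational $\alpha\in(0,\alpha_H(g))$. By separability, we can list countably many of the resulting quadruples $(H_j,\alpha_j,\delta_j,\hat\theta_j)$ so that every such pair has an index $j$ with $\alpha_j=\alpha$ and $W_1(H,H_j)<\delta_j/4$.

Apply Steps 2–3 with $F=I$, with $g=q$ a monomial, and with $\Gamma$ a large circle. This estimates any fixed moment of $H_\Sigma$ with mean-square error $O(n^{-2})$, uniformly over $aI\preceq\Sigma\preceq bI$. Finitely many approximate moments determine a law on $\mathcal I$ to any prescribed $W_1$ accuracy. So for each $J$ there is an estimate $\hat H$ within $\min_{j\le J}\delta_j/8$ of $H_\Sigma$, except with probability $O(n^{-2})$.

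Among the indices $j\le J$ with $W_1(\hat H,H_j)\le\delta_j/2$, choose one with the largest $\alpha_j$. Report its estimate, or zero if there is no such index. Clip the result using the known bound $|\theta_n|\le n^{-1}\sqrt p\,\|F'\|_F\sup_{\mathcal I}|g|$.

Suppose $W_1(H_\Sigma,H_j)\le\delta_j/4$ for some $j\le J$. When $\hat H$ is accurate, the chosen index has exponent at least $\alpha_j$, and its ball contains $H_\Sigma$. The exceptional event contributes $O(n^{-2})$ to the mean-square error, by the clipping, (2), and the Gaussian tail of $\|X\|$. The mean-square error is therefore at most $C_Jn^{-2\alpha_j}$ for $n\ge n_J$. Let $J$ grow so slowly that $n\ge n_J$ and $C_J\le\log n$. The resulting estimator attains every exponent below $\alpha_H(g)$ at every admissible $H$. ∎

## Appendix D. Proof of Theorem 2

We may reveal that $\mu=0$. The sufficient statistic is then $S=n^{-1}\sum_iy_iy_i^T$, and Lemma 1 applies with $k=n$.

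**Lemma 4.** *For $s\in(0,1)$ there are $C,\delta_0>0$ such that the following holds for large $n$. Let $\Sigma=\operatorname{diag}(t_i)\in\mathcal C_n(H,\delta_0)$, with every eigenvalue of multiplicity at least $L$. Let $T$ be a bounded function of the eigenvalues of $S$. Put $\phi(\Sigma')=\mathbb E_{\Sigma'}T$ and $\sigma^2=\operatorname{Var}_\Sigma T$. Then there is a holomorphic function $f$ on $D_s$ with*
$$\sup_{D_s}|f|\le C\sigma,\qquad\max_i\Big|\frac{\partial\phi}{\partial\Sigma_{ii}}(\Sigma)-f(t_i)\Big|\le\frac{C\sigma}n.$$

*Proof.* **Step 1: cycle coefficients are divided differences.** We claim that there is a real polynomial $h$ with the following property. For all distinct $i_1,\dots,i_k$, the coefficient of $Z_{i_1i_2}Z_{i_2i_3}\cdots Z_{i_ki_1}$ in $\phi(\Sigma_Z)$ is
$$\epsilon_k\,t_{i_1}\cdots t_{i_k}\,h[t_{i_1},\dots,t_{i_k}].\tag{13}$$
Here $\epsilon_1=\epsilon_2=1$, and $\epsilon_k=2$ for $k\ge3$. The brackets denote divided differences, with repeated nodes allowed.

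The claim holds for every smooth orthogonally invariant function. First, for large $u$,
$$-\log\det(u-\Sigma_Z)=-\log\det(u-\Sigma)+\sum_{k\ge1}k^{-1}\operatorname{tr}(\Lambda_uZ)^k.$$
This has the coefficients (13) with $h(t)=(u-t)^{-1}$, whose divided differences are $\prod_j(u-t_{i_j})^{-1}$. Expanding in $1/u$ proves the claim for every trace power.

Next, invariance under diagonal sign changes means that a monomial can occur only if each index appears in it an even number of times. No nonconstant proper divisor of a cycle monomial has this property. Cycle coefficients of products of invariant functions therefore obey the Leibniz rule. This proves the claim for polynomials in the trace powers, which are all the invariant polynomials.

Finally, the arrays (13) form a linear subspace of a finite-dimensional space, and so a closed set. Near the orbit of $\Sigma$, the function $\phi$ is a $C^p$ limit of polynomials, which can be made invariant by averaging. The claim follows. The case $k=1$ gives $\partial\phi/\partial\Sigma_{ii}=h(t_i)$.

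**Step 2: the variance bounds the divided differences.** For $|\kappa|=k$ we have $[n]_\kappa\le(n/2+k)^k$. A cycle monomial has squared Fischer norm at least $2^{-k}$ and arises from at most $2k$ index sequences. Lemma 1 gives
$$\sum_{i_1,\dots,i_k\text{ distinct}}t_{i_1}^2\cdots t_{i_k}^2\,h[t_{i_1},\dots,t_{i_k}]^2\le2k(n+2k)^k\sigma^2.$$
Put $K=\lceil\log^2n\rceil$ and let $k\le K+1$. Among the index sequences with any given sequence of eigenvalues, a fraction at least $(1-k/L)^k$ have distinct indices. Hence, uniformly in these $k$,
$$n^{-k}\sum_{i_1,\dots,i_k}t_{i_1}^2\cdots t_{i_k}^2\,h[t_{i_1},\dots,t_{i_k}]^2\le2k(1+o(1))^k\sigma^2.\tag{14}$$

**Step 3: interpolation at random nodes.** Put $w_i(u)=t_i^2/(|u-t_i|^2+\varepsilon)$. We have $\varphi>1$ on the compact set $\overline{D_s}$. By monotone convergence and compactness, we can fix $\varepsilon,\eta,\delta_0>0$ such that
$$n^{-1}\sum_iw_i(u)\ge1+\eta\qquad(u\in\overline{D_s}).\tag{15}$$
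Under $\mathbb E_u$, draw $i_1,i_2,\dots$ independently with probabilities $\pi_i(u)=w_i(u)/\sum_lw_l(u)$. The terms of Newton's interpolation formula are
$$\Delta_k=h[t_{i_1},\dots,t_{i_k}]\prod_{j<k}(u-t_{i_j}).$$
Since $w_i(u)|u-t_i|^2\le t_i^2$ and $w_i(u)\le t_i^2/\varepsilon$, (14) and (15) give a constant $\vartheta<1$ with
$$\mathbb E_u|\Delta_k|^2\le C\vartheta^{2k}\sigma^2\qquad(k\le K+1).$$
Thus the smooth function $\tilde h(u)=\mathbb E_u\sum_{k\le K}\Delta_k$ is bounded by $C\sigma$ on $\overline{D_s}$.

For fixed nodes, $\sum_{k\le K}\Delta_k$ is the Hermite interpolant of $h$. It is a polynomial in $u$ and is symmetric in the nodes. So $\partial_{\bar u}$ acts only on the probabilities, and the $K$ nodes contribute equally. The score $\partial_{\bar u}\log\pi_{i_K}$ is bounded, has mean zero, and is independent of $\Delta_1,\dots,\Delta_{K-1}$. Therefore
$$|\partial_{\bar u}\tilde h|=K\,\big|\mathbb E_u[\Delta_K\,\partial_{\bar u}\log\pi_{i_K}]\big|\le CK\vartheta^K\sigma.$$
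At an eigenvalue, Newton's remainder formula and $\pi_i\ge1/(Cp)$ give
$$|h(t_i)-\tilde h(t_i)|=\big|\mathbb E_{t_i}[\Delta_{K+1}\mid i_{K+1}=i]\big|\le Cp\,\vartheta^K\sigma.$$
Both bounds are $o(\sigma/n)$. By the Cauchy–Pompeiu formula,
$$f(u)=\tilde h(u)-\frac1\pi\int_{D_s}\frac{\partial_{\bar w}\tilde h(w)}{u-w}\,d^2w$$
is holomorphic on $D_s$, and it satisfies both assertions. ∎

We now use Lemma 4 to construct two spectra that no statistic separates well.

**Lemma 5.** *Fix $s\in(0,1)$ and $\delta>0$, and put $m=\lceil\log n/(s\log\rho)\rceil$. For large $n$ there are diagonal matrices $\Sigma_0,\Sigma_1\in\mathcal C_n(H,\delta)$ and numbers $\beta_n\to\beta>0$ with the following properties.*

*(a) For every Lipschitz function $f$,*
$$n^{-1}\operatorname{tr}[f(\Sigma_1)-f(\Sigma_0)]=\beta_n\lambda_m(f)+O(\operatorname{Lip}(f)L/n).$$

*(b) If a bounded, orthogonally invariant functional $\theta$ has an estimator with root-mean-square error at most $R$ on $\mathcal C_n(H,\delta)$, then*
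$$|\theta(\Sigma_1)-\theta(\Sigma_0)|\le CR\log^5n,$$
*where $C$ does not depend on $\theta$.*

*Proof.* Let $\mathcal U$ be the uniform law on $\mathcal I$. Choose $\varepsilon_1\in(0,1/2]$ with $H\ge\varepsilon_1\mathcal U$, and put $M=\lfloor\varepsilon_1p/L\rfloor$. For a small fixed $\varepsilon_2>0$ and $\tau\in[0,1]$, the function
$$\varrho_\tau=\frac1{b-a}+\tau\varepsilon_2\,(P_m\circ\zeta)\,\zeta'$$
is a probability density on $\mathcal I$, uniformly bounded below. Let $t_j(\tau)$ be its $j/M$ quantile, for $1\le j\le M$. Give each of these values multiplicity $L$ in a diagonal matrix $\Sigma_\tau$.

The other eigenvalues do not depend on $\tau$. To choose them, cut the positive measure $pH-ML\,\mathcal U$ into consecutive pieces with integer masses between $L$ and $2L$, and collapse each piece to a point of its support. Then
$$\operatorname{tr}f(\Sigma_\tau)=p\int f\,dH+\tau\varepsilon_2ML\,\lambda_m(f)+O(L\operatorname{Lip}f).$$
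This proves (a), with $\beta_n=\varepsilon_2ML/n$. It also shows that the whole path lies in $\mathcal C_n(H,\min(\delta,\delta_0))$ when $\varepsilon_2$ is small.

For (b), clip the estimator to the range of $\theta$, condition on $S$, and average over orthogonal conjugations. None of these operations increases the maximal risk. We obtain a statistic $T$ as in Lemma 4, with bias and standard deviation at most $R$ along the path.

Put $\Psi(t)=\int_a^t(P_m\circ\zeta)\zeta'$, which vanishes at $a$ and $b$. Differentiating the quantile equation gives $t_j'(\tau)=-\varepsilon_2(\Psi/\varrho_\tau)(t_j(\tau))$. Let $f$ be the function of Lemma 4 at $\Sigma_\tau$. Since $|P_m'|\le m^2$ on $[-1,1]$, the function $f\Psi/\varrho_\tau$ has Lipschitz constant at most $CRm^2$ on $\mathcal I$. Hence
$$\frac d{d\tau}\phi(\Sigma_\tau)=-\varepsilon_2L\sum_{j=1}^M\frac{f\Psi}{\varrho_\tau}(t_j(\tau))+O(R)=-\varepsilon_2ML\int_a^bf\Psi\,dt+O(RLm^2).$$
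Let $f_1$ be the primitive of $f$ on $D_s$ that vanishes at $a$. It is bounded by $CR$. Integration by parts and (L1) give
$$\Big|\int_a^bf\Psi\,dt\Big|=|\lambda_m(f_1)|\le CR\rho^{-sm}\le CR/n.$$
The derivative is thus $O(R\log^5n)$. Integrate over $\tau$ and add the biases at the two endpoints. ∎

To prove Theorem 2, apply Lemma 5 to $\theta=n^{-1}\operatorname{tr}g(\Sigma)$ with $R=O(n^{-\alpha})$. It gives $|\lambda_m(g)|\le Cn^{-\alpha}\log^5n$. Every large $m$ occurs for some $n$, so $|\lambda_m(g)|\le Cm^5\rho^{-s\alpha m}$. By (L2), $g$ extends holomorphically to $D_{s\alpha}$. Letting $s\uparrow1$ gives $\alpha\le\alpha_H(g)$. ∎

## Appendix E. Proof of Theorem 3

**Part (i).** The set $\{\omega_H<\omega_H(0)\}$ does not meet $(-\infty,0]$, and $\sqrt t$ has no holomorphic extension to a domain containing $0$. Hence $\alpha_H(\sqrt{\cdot}\,)=\omega_H(0)$. The rules $F_\gamma$ and $F_\gamma^2$ are Lipschitz spectral functions of $S^{1/2}$, so they satisfy (2). Theorem 1 and (12) therefore give estimates of $A(\gamma)$ and $B(\gamma)$ with $S_{N'}$ in place of $S_N$. They attain every exponent below $1$ and below $\omega_H(0)$, respectively.

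It remains to compare the two sample sizes. The matrices $S_N$ and $(N'/N)S_{N'}$ differ by rank at most $L$. The matrix $S(S+z)^{-1}(S+\gamma)^{-1}$ in (9) has norm at most $C/(1+z)$, and it changes by rank at most $2L$. So $F_\gamma$ changes by $O(L)$ in nuclear norm. Removing the factor $N'/N$ changes each eigenvalue of $F_\gamma$ by $O(L/N)$. Since $F_\gamma$ is bounded, the same nuclear-norm estimate holds for $F_\gamma^2$. Thus $A$ and $B$ change by $O(L/n)$, and (1) gives the first assertion.

For the line search, note that $\mathrm{MSE}(\gamma)$ is holomorphic and uniformly bounded on $\operatorname{Re}\gamma>\gamma_1/2$. Its interpolant at $\lceil\log^2n\rceil$ Chebyshev points of $[\gamma_1,\gamma_2]$ therefore has error $o(1/n)$. Interpolate the estimates at these points, and let $\hat\gamma$ minimize the result. The expected uniform error exceeds the pointwise bound by at most a power of $\log n$. The excess MSE is at most twice the uniform error, which proves the second assertion.

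**Part (ii).** The term $A(\gamma)$ can be estimated with every exponent below one, and $\omega_H(0)<1$. After shrinking $\delta$, it is therefore enough to prove the lower bound for $B(\gamma)$, which we regard as a functional $B_\Sigma$. Let $R$ be the maximal root-mean-square error of an estimator of it.

Fix $s\in(\omega_H(0),1)$, and take $m,\Sigma_0,\Sigma_1$ from Lemma 5. By Lemma 3, $\hat v(z)$ estimates $v(z)$ with error $O(1/n)$. Lemma 5(b) shows that $v(z)$ differs between $\Sigma_0$ and $\Sigma_1$ by $O(n^{-1}\log^5n)$, uniformly in $z$. The same is then true of $\psi_\Sigma$ on $\mathcal I$. Write $\psi=\psi_{\Sigma_0}$. Lemmas 3 and 5 give
$$CR\log^5n\ge|B_{\Sigma_1}-B_{\Sigma_0}|\ge\beta_n\big|\lambda_m(\sqrt t\,\psi)\big|-Cn^{-1}\log^5n.\tag{16}$$

Choose a small fixed $t_0>0$ with $-t_0\in D$, and put $s_1=\omega_H(-t_0)>\omega_H(0)$. By the bounds on $v$ in Lemma 3, $\psi$ is holomorphic near $\overline{D_{s_1}}$ and bounded there, uniformly in $n$. Also $\psi(t)/t\ge1/C$ on $[-t_0,0)$. Cauchy's formula gives
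$$\lambda_m(\sqrt t\,\psi)=\frac1{2\pi i}\oint\sqrt u\,\psi(u)\,Q_m(\zeta(u))\,\zeta'(u)\,du,$$
where the contour closely surrounds $\mathcal I$. Deform it to $\partial D_{s_1}$ together with the two sides of the slit $[-t_0,0]$. By (L3), the outer curve contributes at most $\rho^{-m(s_1-o(1))}$. Up to sign, the slit contributes
$$\frac1\pi\int_{-t_0}^0\sqrt{|t|}\,\psi(t)\,Q_m(\zeta(t))\,\zeta'(t)\,dt.$$
This integrand has constant sign. Restrict it to $[-2\varepsilon,-\varepsilon]$, apply (L3), and let $\varepsilon\downarrow0$. This shows that the integral has modulus at least $\rho^{-m(\omega_H(0)+o(1))}$, which dominates the outer contribution. Hence
$$|\lambda_m(\sqrt t\,\psi)|\ge n^{-\omega_H(0)/s-o(1)}.$$
Since $\omega_H(0)/s<1$, (16) gives the same lower bound for $R$. Letting $s\uparrow1$ completes the proof. ∎

## References

[1] M. Mahadi, T. Ballal, M. Moinuddin, T. Y. Al-Naffouri and U. Al-Saggaf, "Portfolio optimization using a consistent vector-based MSE estimation approach," arXiv:2204.05611, 2022.

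[2] O. Ledoit and M. Wolf, "A well-conditioned estimator for large-dimensional covariance matrices," *J. Multivariate Anal.*, vol. 88, 2004.

[3] F. Rubio, X. Mestre and D. P. Palomar, "Performance analysis and optimal selection of large minimum variance portfolios under estimation risk," *IEEE J. Sel. Topics Signal Process.*, vol. 6, 2012.

[4] N. El Karoui, "Spectrum estimation for large dimensional covariance matrices using random matrix theory," *Ann. Statist.*, vol. 36, 2008.

[5] O. Ledoit and M. Wolf, "Spectrum estimation: A unified framework for covariance matrix estimation and PCA in large dimensions," *J. Multivariate Anal.*, vol. 139, 2015.

[6] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, vol. 45, 2017.

[7] V. Koltchinskii, "Estimation of trace functionals and spectral measures of covariance operators in Gaussian models," arXiv:2402.11321, 2024.

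[8] B. Deitmar, "Estimation of population linear spectral statistics by Marchenko–Pastur inversion," arXiv:2504.03390, 2025.

[9] X. Mestre, "Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] R. Chhaibi, F. Gamboa, S. Kammoun and M. Velasco, "Estimation of large covariance matrices via free deconvolution: computational and statistical aspects," arXiv:2305.05646, 2023.

[11] T. T. Cai, T. Liang and H. H. Zhou, "Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions," *J. Multivariate Anal.*, vol. 137, 2015.

[12] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[13] E. Parzen, "Statistical inference on time series by Hilbert space methods, I," technical report, Stanford University, 1959.

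[14] J. Faraut and A. Korányi, "Function spaces and reproducing kernels on bounded symmetric domains," *J. Funct. Anal.*, vol. 88, 1990.

[15] P. C. Bellec and C.-H. Zhang, "Second order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, vol. 49, 2021.

[16] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT Numer. Math.*, vol. 60, 2020.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[18] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed., American Mathematical Society, 1969.

[19] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness," *SIAM Rev.*, vol. 53, 2011.

[20] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Comm. Math. Phys.*, vol. 81, 1981.
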